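# Federated Average-Reward Reinforcement Learning on Large State Spaces: $R$ Rounds Buy an $R$-th Root

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated Q-learning attains linear speedup in weakly communicating Markov decision processes (MDPs) with about $H/\varepsilon$ communication rounds, where $H$ bounds the span of the optimal bias and $\varepsilon$ is the accuracy. We ask how many rounds the problem itself requires, allowing arbitrary algorithms and messages of any length. On state spaces too large to sweep, with $A$ actions, a single agent needs $N^{1+o(1)}$ samples per decision to act $\varepsilon$-optimally, where $N=A^{H/\varepsilon}$. We prove that with $M$ agents and $R$ rounds the per-agent sample complexity is $\max\{N/M,\,N^{1/R}\}$, up to factors $1\pm o(1)$ in the exponents and factors polynomial in $H/\varepsilon$ and $\log M$. One round therefore gives essentially no speedup, and $R$ rounds give linear speedup for up to $N^{1-1/R}$ agents. Polynomial per-agent cost requires $\widetilde\Omega(H/\varepsilon)$ rounds, however many agents take part. The same trade-off governs estimation of the optimal average reward, with the exponent determined within a factor of two.

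## 1 Introduction

Average-reward reinforcement learning (RL) measures a policy by its long-run reward per step. Its effective horizon grows as the target accuracy improves, so learning is expensive, and it is natural to divide the sampling among many agents.

Jiao, Woo, Li, Joshi and Chi (2026) did this for tabular MDPs with $S$ states. Their federated Q-learning algorithm estimates the optimal average reward with $\widetilde O(SAH^3/(M\varepsilon^3))$ samples per agent and $\widetilde O(H/\varepsilon)$ communication rounds. For discounted MDPs, Salgia and Chi (2024) showed that a class of Q-learning algorithms needs about as many rounds as the horizon to obtain any speedup.

These results leave open whether the rounds are a cost of Q-learning or a cost of collaboration. If the agents can afford to sample every state, one round with long messages suffices, because they can pool their data. However, many agents are most useful when the state space is too large for even the whole team to sweep. Estimating the optimal average reward and choosing good actions remain possible there. This paper determines what collaboration achieves in that regime, for every number of rounds.

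### 1.1 Our contribution

We consider weakly communicating MDPs with $A$ actions, bias span at most $H$, and any finite number of states. Each of $M$ agents has an independent generative model. Put $N=A^{H/\varepsilon}$.

- **The trade-off between samples and rounds.** The per-agent sample complexity of acting $\varepsilon$-optimally is
$$\max\{N/M,\ N^{1/R}\},$$
up to the factors stated in Theorem 3. The lower bound covers all protocols, with adaptive sampling and unlimited messages. Theorem 2 gives the corresponding result for value estimation.

- **$H/\varepsilon$ rounds are necessary.** Reducing the per-agent cost to a polynomial in $H/\varepsilon$ takes $\Theta\big((H/\varepsilon)/\log(H/\varepsilon)\big)$ rounds, even with arbitrarily many agents. Under uniform mixing, $O(t_{\mathsf{mix}}\log(1/\varepsilon))$ rounds suffice for value estimation (Theorem 4). The two standard MDP classes thus differ exponentially in their dependence on $1/\varepsilon$.

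- **Speedup requires sharing states.** If no agent continues from a state sampled by another, the one-round lower bound holds for every number of rounds.

### 1.2 Related work

**Average-reward MDPs.** The tabular minimax sample complexity is $\widetilde\Theta(SAH/\varepsilon^2)$ (Zurek and Chen, 2024). Zurek and Chen (2026) bound the error of a value function by its Bellman residual under uniform mixing, and deduce geometric convergence of restarted iterations. Theorem 4 uses that idea.

**Planning on large state spaces.** Kearns et al. (2002) gave a planner whose cost is independent of $S$, together with an exponential lower bound. Later methods include Grill et al. (2016) and Beck et al. (2023). Our upper bounds need a single-agent method that has the correct exponential rate and a sampling pattern fixed in advance. We build it from trajectory trees (Kearns et al., 1999), multilevel Monte Carlo (Giles, 2008), and a soft version of the iterated information relaxation of Chen et al. (2020), which builds on Rogers (2007) and Brown et al. (2010). Chaslot et al. (2008) compare independent and shared search trees experimentally.

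**Federated RL.** Linear speedup for discounted Q-learning was established by Khodadadian et al. (2022) and Woo et al. (2023). The lower bound of Salgia and Chi (2024) restricts the update rule, and that of Ziomek et al. (2022) restricts the message length. Closest in spirit are the trade-offs between rounds and speedup for best-arm identification (Hillel et al., 2013; Tao et al., 2019).

**Lower-bound techniques.** Lemma 4 uses the dual polynomial for OR of Špalek (2008). Related ideas appear in approximate inclusion–exclusion (Linial and Nisan, 1990), bounded indistinguishability (Bogdanov et al., 2016) and moment matching (Wu and Yang, 2019). Removing one level per round is a familiar pattern from pointer chasing (Nisan and Wigderson, 1993).

| Result | Task | States | Samples per agent | Rounds |
|---|---|---|---|---|
| Jiao et al. (2026) | value | $S$ | $\widetilde O(SAH^3/(M\varepsilon^3))$ | $\widetilde O(H/\varepsilon)$ |
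| Jiao et al. (2026) | policy table | $S$ | $\widetilde O(SAH^5/(M\varepsilon^5))$ | $\widetilde O(H/\varepsilon)$ |
| Theorem 2, upper | value | any | $\max\{N/M,N^{1/R}\}$ | $R$ |
| Theorem 2, lower | value | any | $\max\{N^{1/2}/M,N^{1/(2R)}\}$ | $R$ |
| Theorem 3, upper and lower | policy, per decision | any | $\max\{N/M,N^{1/R}\}$ | $R$ |

*Table 1: Results for weakly communicating MDPs. The last three rows omit factors $1\pm o(1)$ in the exponents and factors polynomial in $H/\varepsilon$ and $\log M$.*

**Notation.** Let $[m]=\{1,\dots,m\}$ and $\|v\|_{\mathsf{sp}}=\max v-\min v$. The number of actions $A\ge2$ is fixed, and $C$ denotes constants depending only on $A$. A term $o(1)$ tends to zero as $\varepsilon\to0$, uniformly in $H\ge1$, $M$ and $R$.

## 2 Problem Formulation

### 2.1 Average-reward Markov decision process

An MDP has a finite state space $\mathcal S$, actions $[A]$, an unknown kernel $P$, a known reward $r:\mathcal S\times[A]\to[0,1]$ and an initial state $s_0$. A policy may be randomized and time-dependent. Its average reward is
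$$J^\pi=\liminf_{t\to\infty}\frac1t\,\mathbb E_\pi\sum_{i<t}r(s_i,a_i).$$
The Bellman operator is $(\mathcal Tv)(s)=\max_a\{r(s,a)+Pv(s,a)\}$.

**Weakly communicating MDPs.** In such an MDP, a closed set of states is mutually reachable under some policy, and all other states are transient under every policy. The optimal average reward $J^\star$ is then constant, and the optimal bias satisfies (Puterman, 1994)
$$\mathcal Th^\star=J^\star+h^\star. \tag{1}$$
Let $\mathcal W(H)$ be the class of these MDPs with $\|h^\star\|_{\mathsf{sp}}\le H$.

**Mixing time.** An MDP has mixing time at most $t_{\mathsf{mix}}$ if, under every stationary randomized policy and from every state, the law after $t_{\mathsf{mix}}$ steps is within $1/4$ of the stationary law in total variation.

**Finite-horizon values.** Let $V_0=0$, $Q_j=r+PV_{j-1}$ and $V_j(s)=\max_aQ_j(s,a)$. Applying $\mathcal T^k$ to $h^\star-\max h^\star\le0\le h^\star-\min h^\star$ gives
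$$-H\le V_k(s)-kJ^\star\le h^\star(s)-\min h^\star\le H. \tag{2}$$

### 2.2 Federated protocols

A call to a generative model at any pair $(s,a)$ returns a fresh draw from $P(\cdot\mid s,a)$. As in Jiao et al. (2026), draws are independent across agents.

A protocol has $R$ rounds. In each round, every agent makes adaptively chosen calls and sends an arbitrary message to a server, which replies arbitrarily. The server produces the output after round $R$. Each agent makes at most $n\ge1$ calls in total. All parties know $\mathcal S,r,s_0,H,\varepsilon$ and may share random bits.

We study two tasks.

- **Value estimation.** Output $\widehat J$ with $|\widehat J-J^\star|\le\varepsilon$ with probability at least $2/3$.
- **Policy learning.** The policy is represented implicitly, as in Kearns et al. (2002). At each time $t$, the protocol is run afresh on input $(t,s_t)$ and outputs $a_t$. The resulting policy must satisfy $J^\pi\ge J^\star-\varepsilon$. Samples and rounds are counted per run.

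Let $n_{\mathsf{val}}(M,R)$ and $n_{\mathsf{pol}}(M,R)$ be the least $n$ for which the respective task can be solved on all of $\mathcal W(H)$.

## 3 Single-agent Planning

This section provides the subroutine that the agents will share.

### 3.1 Oblivious sampling with a generative model

An algorithm is *oblivious* if its calls form a rooted tree fixed in advance. The root holds the input state, and each edge is labelled by an action. An edge is one call at the state held by its upper end, and the result is placed at its lower end. The *size* of the algorithm is the number of edges.

### 3.2 Algorithm

For a parameter $b\ge16$, set
$$\beta=\frac b{b+1},\qquad G=2(b+1)\log A,\qquad \kappa=\tfrac12\log\frac G2,\qquad \tau_{i,j}=\frac{\beta^{-j}(1-\kappa/G)^i}{\log A}.$$
Write $\operatorname{smax}_\tau(x)=\tau\log\sum_ae^{x_a/\tau}$. We define upper bounds $U^i_j$ on $V_j$, starting from the constants $U^0_j=j+\sum_{l=1}^j\beta^{-l}$.

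A *trajectory tree* of depth $j$ at $s$ draws one successor $s_a$ for each action $a$, and attaches an independent trajectory tree of depth $j-1$ to each $s_a$. On this tree let $Y^i_0=0$ and
$$Y^i_j(s)=\operatorname{smax}_{\tau_{i,j}}\Big(r(s,a)+PU^i_{j-1}(s,a)-U^i_{j-1}(s_a)+Y^i_{j-1}(s_a)\Big)_{a\in[A]},\qquad U^{i+1}_j(s)=\mathbb E\,Y^i_j(s). \tag{3}$$
The penalty $PU-U$ offsets the advantage of seeing the successors before acting.

**Algorithm 1** (state $s$, horizon $k$, accuracy $\xi$).

1. Set $I=\big\lceil\frac G\kappa\big(\frac kb+\log\frac{4(b+1)}\xi\big)\big\rceil$.
2. Estimate $r(s,a)+PU^I_{k-1}(s,a)$ for all $a$ by expanding (3) recursively. Use multilevel Monte Carlo for each expectation (Lemma 2) and medians for the penalties (Lemma 3), with the accuracies given in Appendix B.
3. Return these estimates as $\widehat Q(a)$.

### 3.3 Analysis: finite-horizon values

**Theorem 1.** *For $k\ge1$, $\xi\in(0,1]$ and $b\ge16$, Algorithm 1 is oblivious, has depth at most $k$, and satisfies $\mathbb E\max_a|\widehat Q(a)-Q_k(s,a)|\le\xi$ in every MDP. Its size is at most*
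$$A^k\exp\Big\{C\,\frac{\log\log b}{\log b}\Big(k+b\log\frac{bk}\xi\Big)\Big\}.$$

The proof is in Appendix B. If $1/\xi$ is polynomial in $k$, then $b=\max\{16,\sqrt k\}$ gives size $A^{k+O(k\log\log k/\log k)}$.

## 4 Federated Average-reward Planning

### 4.1 Algorithm

Consider an oblivious algorithm of size $\mathcal N$. The *weight* of an edge is the number of edges in its subtree, including itself.

**Algorithm 2.**

1. Assign each edge to the first round $\rho\in[R]$ for which its weight is at least $\mathcal N^{1-\rho/R}$.
2. Form *pieces*. A piece consists of an edge that has no parent edge in the same round, together with all its descendants in that round.
3. Give the pieces, one at a time, to the agent with the smallest load so far.
4. In each round, agents sample their pieces for that round and broadcast the results. The server then computes the output.

**Lemma 1.** *If the tree has depth at most $k$, Algorithm 2 reproduces the law of the output with at most $\mathcal N/M+k\mathcal N^{1/R}$ calls per agent.*

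The proof is in Appendix C. Our bounds are expressed through the functions
$$\overline n(x)=\frac{A^x}M+xA^{x/R},\qquad \underline n(x)=\frac1{Cx^4}\max\Big\{\frac{A^x}M,\ \frac{A^{x/R}}{\log 2M},\ A^{x/(2R)}\Big\}.$$

### 4.2 Analysis: optimal value estimation

**Theorem 2.** *For sufficiently small $\varepsilon$ and all $H,M,R\ge1$,*
$$\underline n\Big((1-o(1))\frac H{2\varepsilon}\Big)\le n_{\mathsf{val}}(M,R)\le\overline n\Big((1+o(1))\frac H\varepsilon\Big).$$
*For a single agent, $n_{\mathsf{val}}(1,1)=A^{(1+o(1))H/(2\varepsilon)}$.*

The upper bounds are proved in Appendix C and the lower bounds in Appendix D.

**One-shot protocols.** With $R=1$ and $\log M\le N^{o(1)}$, the lower bound has the same exponent as the single-agent cost. No averaging, debiasing or pooling of independently collected data improves that exponent.

**Communication complexity.** The last term of $\underline n$ does not involve $M$. It shows that a per-agent cost polynomial in $H/\varepsilon$ requires $R=\Omega\big((H/\varepsilon)/\log(H/\varepsilon)\big)$. With enough agents, the upper bound attains polynomial cost at this order of $R$.

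### 4.3 Analysis: optimal policy learning

For policies, the two exponents agree.

**Theorem 3.** *For sufficiently small $\varepsilon$ and all $H,M,R\ge1$,*
$$\underline n\Big((1-o(1))\frac H\varepsilon\Big)\le n_{\mathsf{pol}}(M,R)\le\overline n\Big((1+o(1))\frac H\varepsilon\Big).$$
*If each agent makes calls only at the input state and at states it sampled itself, then the $R=1$ lower bounds here and in Theorem 2 hold for every number of rounds.*

The proof is also in Appendices C and D.

**The range of linear speedup.** Fix $R$ and $\alpha\ge0$, and let $M=\lceil N^\alpha\rceil$. Then
$$\lim_{\varepsilon\to0}\frac{\log n_{\mathsf{pol}}(M,R)}{\log N}=\max\Big\{1-\alpha,\ \frac1R\Big\}.$$
The speedup is linear at the level of exponents exactly when $\alpha\le1-1/R$.

**Why rounds are needed.** In the hard instances, the quality of a state is encoded across $N^{1/R}$ action sequences. Any small fraction of these sequences reveals almost nothing, even when the experiment is repeated on many states. Agents must therefore work on the same state, and agreeing on a randomly drawn state takes a round. Stacking $R$ such levels defeats $R$ rounds.

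### 4.4 Analysis: uniformly mixing MDPs

**Theorem 4.** *Let $\varepsilon\le1/2$. On MDPs with mixing time at most a known $t_{\mathsf{mix}}$, value estimation is possible with $n\le\overline n\big(Ct_{\mathsf{mix}}\log(1/\varepsilon)\big)$.*

The proof is in Appendix E. With enough agents, $t_{\mathsf{mix}}\log(1/\varepsilon)$ rounds leave $O(t_{\mathsf{mix}}\log(1/\varepsilon))$ calls per agent. By Theorem 2, a bound on the span alone cannot give such a guarantee.

## 5 Conclusion

On large state spaces, $R$ rounds reduce the per-agent cost to about the $R$-th root of the single-agent cost, and longer messages do not help.

Two gaps remain. For value estimation with $R\ge2$, our exponents differ by a factor of two. Also, our hard instances have more states than the team has samples. Some such condition is necessary, since one round suffices once $Mn\ge\widetilde\Omega(SAH/\varepsilon^2)$, but we have not located the transition.

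## References

- Beck, Jentzen, Kleinberg and Kruse (2023). Nonlinear Monte Carlo methods with polynomial runtime for Bellman equations of discrete time high-dimensional stochastic optimal control problems. arXiv:2303.03390.
- Bogdanov, Ishai, Viola and Williamson (2016). Bounded indistinguishability and the complexity of recovering secrets. *CRYPTO*.
- Brown, Smith and Sun (2010). Information relaxations and duality in stochastic dynamic programs. *Operations Research*.
- Chaslot, Winands and van den Herik (2008). Parallel Monte-Carlo tree search. *Computers and Games*.
- Chen, Ma, Liu and Yu (2020). Information relaxation and a duality-driven algorithm for stochastic dynamic programs. arXiv:2007.14295.
- Giles (2008). Multilevel Monte Carlo path simulation. *Operations Research*.
- Grill, Valko and Munos (2016). Blazing the trails before beating the path: Sample-efficient Monte-Carlo planning. *NeurIPS*.
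- Hillel, Karnin, Koren, Lempel and Somekh (2013). Distributed exploration in multi-armed bandits. *NeurIPS*.
- Jiao, Woo, Li, Joshi and Chi (2026). Sample complexity of average-reward Q-learning: From single-agent to federated reinforcement learning. arXiv:2601.13642.
- Kearns, Mansour and Ng (1999). Approximate planning in large POMDPs via reusable trajectories. *NeurIPS*.
- Kearns, Mansour and Ng (2002). A sparse sampling algorithm for near-optimal planning in large Markov decision processes. *Machine Learning*.
- Khodadadian, Sharma, Joshi and Maguluri (2022). Federated reinforcement learning: Linear speedup under Markovian sampling. *ICML*.
- Linial and Nisan (1990). Approximate inclusion–exclusion. *Combinatorica*.
- Nisan and Wigderson (1993). Rounds in communication complexity revisited. *SIAM J. Computing*.
- Puterman (1994). *Markov Decision Processes*. Wiley.
- Rogers (2007). Pathwise stochastic optimal control. *SIAM J. Control and Optimization*.
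- Salgia and Chi (2024). The sample-communication complexity trade-off in federated Q-learning. arXiv:2408.16981.
- Špalek (2008). A dual polynomial for OR. arXiv:0803.4516.
- Tao, Zhang and Zhou (2019). Collaborative learning with limited interaction: Tight bounds for distributed exploration in multi-armed bandits. *FOCS*.
- Woo, Joshi and Chi (2023). The blessing of heterogeneity in federated Q-learning: Linear speedup and beyond. *ICML*.
- Wu and Yang (2019). Chebyshev polynomials, moment matching, and optimal estimation of the unseen. *Annals of Statistics*.
- Ziomek, Wang and Yang (2022). Settling the communication complexity for distributed offline reinforcement learning. arXiv:2202.04862.
- Zurek and Chen (2024). Span-based optimal sample complexity for weakly communicating and general average reward MDPs. *NeurIPS*.
- Zurek and Chen (2026). Optimal model-free learning in average-reward MDPs via Bellman sharpness. arXiv:2612.02786.

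## A Preliminaries

**Two Monte Carlo estimates.** Fix $W>0$. Let $f(x)$ be a real quantity that depends on $P$ and on a tuple $x$ of states already sampled. We say $f$ has *cost* $K$ if the following holds for every $\delta\in(0,W]$. A fixed forest of at most $K(W/\delta)^3$ further calls, attached to $x$, estimates $f(x)$ with root mean square error (RMSE) at most $\delta$, for every $x$.

**Lemma 2.** *Suppose $|f|\le W$, $f$ has cost $K$, and $x$ can be drawn obliviously with at most $K$ calls. Then $\mathbb Ef(x)$ has cost $864K$.*

*Proof.* Let $\delta_l=2^{l-1}\delta$, and let $L$ be the first index with $\delta_L\ge W$. For $l<L$ let $\widehat f_l$ have RMSE at most $\delta_l$, and put $\widehat f_L=0$. For each $0\le l<L$, average $9\cdot6^l$ independent copies of $\widehat f_l(x)-\widehat f_{l+1}(x)$, each with a fresh $x$. Add these averages.

The sum has mean $\mathbb E\widehat f_0$, so its bias is at most $\delta/2$. Its variance is at most $\sum_l(3\delta_l)^2/(9\cdot6^l)\le3\delta^2/4$. It uses at most $\sum_l9\cdot6^l\cdot3K(W/\delta_l)^3\le864K(W/\delta)^3$ calls. ∎

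**Lemma 3.** *Any $m$ quantities of cost $K$ can be estimated obliviously with $Cm\log(2m)K(W/\delta)^3$ calls, so that the largest error has root mean square at most $\delta$.*

*Proof.* Let $u=2+\lceil\log_4m\rceil$. For each quantity, take the median of $2u-1$ independent estimates with RMSE at most $\delta/5$. By Chebyshev's inequality, a median errs by more than $y\delta/5$ with probability at most $(4/y^2)^u$. For $y\ge4$, a union bound over the $m$ medians gives at most $16/y^4$. The largest error therefore has second moment at most $(\delta/5)^2\big(16+\int_4^\infty32y^{-3}dy\big)\le\delta^2$. ∎

**Patterns that hide whether they are zero.**

**Lemma 4.** *Let $c\ge7$ and $m\ge1$ be integers with $cm^2\le B$. There are distributions $\mu_0,\mu_1$ on $\{0,1\}^B$ with*
$$\mu_0(\mathbf 0)\ge1-7/c,\qquad\mu_1(\mathbf 0)=0,$$
*and the following property. For any randomized algorithm that adaptively reads at most $n$ entries, the output laws under $\mu_0$ and $\mu_1$ are equal if $n\le m$. They are within $2^{-m}$ in total variation if $n\le B/(11cm)$.*

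*Proof.* Let $\Omega=\{0,1\}\cup\{ci^2:i\in[m]\}$ and $\omega(w)=\prod_{w'\in\Omega\setminus\{w\}}(w'-w)^{-1}$. Up to a common sign, these are the coefficients of a divided difference on $m+2$ points. Hence $\sum_w\omega(w)p(w)=0$ for every polynomial $p$ of degree at most $m$.

We have $\omega(0)=c^{-m}(m!)^{-2}>0$ and $\omega(1)<0$. Since $\prod_{l\in[m]\setminus\{i\}}|l^2-i^2|=(m-i)!\,(m+i)!/(2i^2)$,
$$\frac{|\omega(ci^2)|}{\omega(0)}=\frac{2(m!)^2}{(ci^2-1)(m-i)!\,(m+i)!}\le\frac4{ci^2}.$$
Normalize the positive and negative parts of $\omega$, which have equal mass, to distributions $\nu_0$ and $\nu_1$. Their first $m$ moments agree, $\nu_0(0)\ge1-7/c$, and $\nu_1(0)=0$. To sample from $\mu_\sigma$, draw $w\sim\nu_\sigma$ and then a uniform vector with $w$ ones.

Both laws are invariant under permutations. We may therefore assume that the algorithm reads the first $n$ entries, and the number $X$ of ones among them is a sufficient statistic. For $j\le n$,
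$$\mathbb E\Big[\binom Xj\,\Big|\,w\Big]=\binom nj\binom wj\Big/\binom Bj.$$
This is a polynomial of degree $j$ in $w$. On $\Omega$ it lies in $[0,\lambda^j/j!]$, where $\lambda=ncm^2/B$.

Now use $\Pr(X=x)=\sum_{j\le n}(-1)^{j-x}\binom jx\mathbb E\binom Xj$. The terms with $j\le m$ agree under the two laws, which proves the first claim. If $\lambda\le m/11$, the $\ell_1$ distance between the laws of $X$ is at most
$$\sum_{j>m}\frac{(2\lambda)^j}{j!}\le\sum_{j>m}\Big(\frac{2e\lambda}j\Big)^j\le2^{-m}.\qquad∎$$

## B Analysis in the single-agent setting (Theorem 1)

The function $\operatorname{smax}_\tau$ is convex, $1$-Lipschitz in the sup norm, nondecreasing in $\tau$, and at least the maximum. For the distribution $p_a\propto e^{x_a/\tau}$, it satisfies $\operatorname{smax}_\tau(x)\le\sum_ap_ax_a+\tau\log A$.

**Step 1: the invariants.** We prove by induction on $i$ that $U^i_0=0$ and, for $j\ge1$,
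$$U^i_j\ge\operatorname{smax}_{\tau_{i,j}}(r+PU^i_{j-1}),\qquad 0\le U^i_j-V_j\le G\tau_{i,j}. \tag{4}$$
The first inequality implies $U^i_j\ge V_j$.

For $i=0$, the first inequality holds because $r\le1$ and $\tau_{0,j}\log A=\beta^{-j}$. Also $U^0_j\le b\beta^{-j}+(b+1)\beta^{-j}\le G\tau_{0,j}$.

For $i+1$, the first inequality follows from Jensen's inequality in (3) and $\tau_{i+1,j}\le\tau_{i,j}$. It remains to prove the error bound for $i+1$.

**Step 2: one iteration reduces the error.** Fix $i$ and drop it from the notation. Define
$$X_j=G-\frac{U_j-V_j}{\tau_j}\in[0,G],\qquad Z_j=\exp\frac{Y_j-U_j}{\tau_j}.$$
At a state $s$, use (4) to write
$$\exp\frac{r(s,a)+PU_{j-1}(s,a)-U_j(s)}{\tau_j}=e^{-\Gamma}p_a,$$
where $p$ is a distribution and $\Gamma\ge0$. Since $\tau_{j-1}=\beta\tau_j$, equation (3) becomes
$$Z_j(s)=e^{-\Gamma}\sum_ap_aZ_{j-1}(s_a)^\beta. \tag{5}$$
In particular $Z_j\le1$.

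Put $X=X_j(s)$ and $\bar X=\sum_ap_aPX_{j-1}(s,a)$. We have
$$U_j(s)\le\tau_j(\Gamma+\log A)+\sum_ap_a(r+PU_{j-1})(s,a),\qquad V_j(s)\ge\sum_ap_a(r+PV_{j-1})(s,a).$$
Subtracting gives $G-X\le\Gamma+\log A+\beta(G-\bar X)$. Because $(1-\beta)G=2\log A$,
$$\beta\bar X\le X+\Gamma-\log A. \tag{6}$$

We claim that
$$\mathbb EZ_j(s)\le e^{-\kappa}(1+X_j(s)). \tag{7}$$
This holds whenever $1+X\ge e^\kappa$, since $Z_j\le1$. That case includes $j=0$, where $X=G$. Otherwise, use induction on $j$. By (5), concavity of $y^\beta$, and (6),
$$\mathbb EZ_j(s)\le e^{-\Gamma-\beta\kappa}(1+\bar X)^\beta\le e^{-\Gamma-\beta\kappa}(1+X+\Gamma-\log A)\le(1+X)\exp\Big(-\beta\kappa-\frac{\log A}{1+X}\Big).$$
The last step uses $1+y\le e^y$ and $\Gamma/(1+X)\le\Gamma$. Since $\kappa e^\kappa\le e^{2\kappa}=(b+1)\log A$, we have $\log A/(1+X)\ge e^{-\kappa}\log A\ge(1-\beta)\kappa$. This proves (7).

Jensen's inequality now gives
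$$\frac{U^{i+1}_j(s)-V_j(s)}{\tau_{i,j}}=G-X+\mathbb E\log Z_j(s)\le G-X-\kappa+\log(1+X)\le G-\kappa.$$
This completes the proof of (4). By the choice of $I$, for all $j\le k$,
$$0\le U^I_j-V_j\le2(b+1)e^{k/b-I\kappa/G}\le\frac\xi2,\qquad I\le\frac{C\,(k+b\log(b/\xi))}{\log b}. \tag{8}$$

**Step 3: counting calls.** Let $W=2k(b+1)e^{k/b}$. Since $Z_j\le1$, we have $Y^i_j\le U^i_j$ and $0\le U^i_j\le U^0_j\le W/k$. Each level of (3) subtracts at most $W/k$, so $|Y^i_j|\le W$.

Put $\eta=1/\log b$. We show that, for a large enough constant $C_1$, the quantity $U^i_j(s)$ has cost
$$K_{i,j}=(C_1\eta^{-8})^i(Ae^\eta)^j.$$
This is clear for the known constants $U^0_j$. Assume it for $i$. By Lemma 2, $PU^i_j(s,a)$ has cost $864K_{i,j}$.

Consider a trajectory tree of depth $j$. Its penalties at depth $d$ involve $2A^d$ quantities of cost $864K_{i,j-d}$. Estimate them by Lemma 3 with accuracy $\delta/(4d^2)$, and substitute the estimates in (3). By the Lipschitz property, the error in $Y^i_j$ is at most the sum over depths of the largest penalty error at that depth. Its RMSE is thus at most $\sum_d2\delta/(4d^2)\le\delta$. Hence $Y^i_j$ has cost
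$$C\sum_{d=1}^jA^dd^7K_{i,j-d}\le CK_{i,j}\sum_{d\ge1}d^7e^{-\eta d}\le C\eta^{-8}K_{i,j}.$$
Drawing the tree takes at most $2A^j\le2K_{i,j}$ calls, so Lemma 2 completes the induction.

Finally, estimate all $PU^I_{k-1}(s,a)$ by Lemma 3 with accuracy $\xi/2$. With (8), this gives the stated error. The size is at most $CK_{I,k}(W/\xi)^3$, and (8) turns this into the stated bound. All sample counts are fixed in advance, and each call lowers the remaining horizon by one. The algorithm is therefore oblivious and has depth at most $k$. ∎

## C Analysis for the federated setting: upper bounds

**Proof of Lemma 1.** Splitting a tree by subtree size is a standard device in parallel computation. Weights decrease down the tree, so rounds are nondecreasing along every path. The state at the top of a piece is therefore known when its round begins.

In a piece of round $\rho$, the top edge has weight at most $\mathcal N^{1-(\rho-1)/R}$. The lowest edges of the piece have disjoint subtrees, each of weight at least $\mathcal N^{1-\rho/R}$. So there are at most $\mathcal N^{1/R}$ lowest edges, and the piece has at most $k\mathcal N^{1/R}$ edges. An agent's load is at most $\mathcal N/M$ just before it receives its last piece. ∎

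**Value estimation.** Take $k=\lceil H/\varepsilon\rceil+1$ and $\xi=\varepsilon/3$, and output $\max_a\widehat Q(a)/k$. By (2) and Markov's inequality, the error is at most $(H+\varepsilon)/k\le\varepsilon$ with probability at least $2/3$.

**Policy learning.** Take the same $k$ and $\xi=\varepsilon/(2k)$. At time $t$, run Algorithm 1 with horizon $j=k-(t\bmod k)$ and play a maximizer of $\widehat Q$. Then $\mathbb E[V_j(s_t)-Q_j(s_t,a_t)\mid s_t]\le2\xi$. By telescoping, a period of $k$ steps starting at $s$ earns expected reward at least
$$V_k(s)-2k\xi. \tag{9}$$
By (2), $J^\pi\ge J^\star-(H+\varepsilon)/k\ge J^\star-\varepsilon$.

In both tasks $1/\xi=O(k^2)$. Theorem 1 and Lemma 1 give $n\le\overline n((1+o(1))H/\varepsilon)$.

**Value estimation by one agent.** Take $k=\lceil H/(2\varepsilon)\rceil+1$, $\zeta=\varepsilon/3$ and $m=\lceil6H/\zeta\rceil$. Simulate $m$ periods of the policy above, with this $k$ and $\xi=\zeta/(2k)$. Let $x_i$ be the state at the start of period $i\ge0$. By (9) and (1),
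$$V_k(x_i)-\zeta\le\mathbb E[\text{reward in period }i\mid x_i]\le kJ^\star+h^\star(x_i)-\mathbb E[h^\star(x_{i+1})\mid x_i].$$
While $V_k(x_i)>kJ^\star+2\zeta$, the bias falls by at least $\zeta$ per period in expectation. By optional stopping, the first $i$ with $V_k(x_i)\le kJ^\star+2\zeta$ has mean at most $H/\zeta$. It is therefore below $m$ with probability at least $5/6$.

Estimate each $V_k(x_i)$, $i<m$, with $\xi=\zeta/(6m)$. With probability at least $5/6$, all errors are at most $\zeta$. On both events the smallest estimate lies in $[kJ^\star-H-\zeta,\,kJ^\star+3\zeta]$. Adding $H/2$ and dividing by $k$ gives error at most $\varepsilon$. The procedure runs Algorithm 1 $O(k^2)$ times, so it uses $A^{(1+o(1))H/(2\varepsilon)}$ calls. ∎

## D Analysis for the federated setting: lower bounds

Set $k=\lfloor(1-\sqrt\varepsilon)H/(2\varepsilon)\rfloor$ for value estimation and $k=\lfloor(1-\sqrt\varepsilon)H/\varepsilon\rfloor$ for policy learning. We show that every successful protocol has $n\ge\underline n(k)$. Define
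$$q=\lceil2\log_Ak\rceil,\qquad\Lambda=\frac H{1+4q/k},\qquad T=qMn,\qquad L=k^2T^2,\qquad L'=2k^2TL.$$

### D.1 The hard instances

Choose a number of levels $D$ with $\ell=\lfloor k/D\rfloor\ge q$. Let $\mathcal B$ be the set of words in $[A]^\ell$ with no $q$ consecutive ones. A union bound gives $B=|\mathcal B|\ge A^\ell/2$. Choose distributions $\mu_0,\mu_1$ on $\{0,1\}^{\mathcal B}$ with
$$\mu_0(\mathbf 0)\ge1-7/k^3,\qquad\mu_1(\mathbf 0)=0. \tag{10}$$

**States and rewards.** There are three kinds of states.

- The *entrance* states are the words of length less than $q$. The empty word is $s_0$.
- The *level* states are the triples $(j,x,u)$, where $j\in[D]$, $x\in[L']$, and $u$ is a word of length less than $\ell$.
- The *goal* $g$ has reward $\Lambda/H$. All other rewards are zero.

**Hidden parameters.** An instance has a bit $\theta$ and a word $w^\star\in[A]^q$. Each level has $2L$ *nodes*, of which $L$ have bit $0$ and $L$ have bit $1$. The nodes of a level receive distinct, uniformly random names in $[L']$. Each node with bit $\sigma$ independently receives a pattern $z\sim\mu_\sigma$.

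**Transitions.** For $j\ge1$, to *enter level $j$ with bit $\sigma$* is to move to $(j,x,\emptyset)$, where $x$ names a uniformly drawn node of that level with bit $\sigma$. To enter level $0$ is to move to $g$ if $\sigma=1$, and to $s_0$ otherwise. Action $a$ acts as follows.

- From an entrance state $u$, move to $ua$ if $|ua|<q$. Otherwise enter level $D$ with bit $\theta\cdot\mathbf 1\{ua=w^\star\}$.
- From $(j,x,u)$, move to $s_0$ if $x$ names no node of level $j$, or if $ua$ contains $q$ consecutive ones. Otherwise, if $|ua|<\ell$, move to $(j,x,ua)$. In the remaining case enter level $j-1$ with bit $z_{ua}$, where $z$ is the pattern of the node.
- From $g$, move to $s_0$ with probability $1/H$, and otherwise stay.

**The instances lie in $\mathcal W(H)$.** Every policy returns to $s_0$ from every state, so the MDP is unichain and hence weakly communicating. Each entry into $g$ earns $\Lambda$ in expectation. Entries are at least $D\ell\ge k/2$ steps apart, so $J^\star\le2\Lambda/k$.

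Normalize $h^\star(s_0)=0$. Equation (1) and $J^\star\le\Lambda/H$ give $h^\star(g)=\Lambda-HJ^\star\in[0,\Lambda]$. From any other state, every policy reaches $\{s_0,g\}$ in boundedly many steps without reward, so $h^\star\le\Lambda$. Repeating action $1$ reaches $\{s_0,g\}$ within $2q$ steps, so $h^\star\ge-2qJ^\star$. Thus $\|h^\star\|_{\mathsf{sp}}\le\Lambda(1+4q/k)=H$.

**Average rewards.** If $\theta=1$, a policy can play $w^\star$ and then follow a one in each pattern. Therefore
$$J^\star\ge J_1:=\frac\Lambda{q+k+H}.$$

Let $\phi$ be the sum, over levels, of the fraction of bit-$0$ nodes whose pattern is nonzero. By (10), $\mathbb E\phi\le7/k^2$. Under any policy, an excursion from $s_0$ that enters level $D$ with bit $0$ reaches $g$ with probability at most $\phi$. In particular, $J^\star\le\Lambda\phi$ when $\theta=0$.

Since $(q+H)/k=O(\varepsilon\log(1/\varepsilon))$, for small $\varepsilon$ we have
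$$J_1-\frac{70\Lambda}{k^2}=\frac Hk\Big(1-O\big(\varepsilon\log\tfrac1\varepsilon\big)\Big)>\begin{cases}2\varepsilon&\text{for value estimation,}\\ \varepsilon&\text{for policy learning.}\end{cases} \tag{11}$$

### D.2 The hidden bit cannot be detected

Let $m_0=\lceil\log_2(k^3qMA^k)\rceil$, so that $m_0\le Ck\log2M$.

**Lemma 5.** *Fix $w^\star$, and consider an $R$-round protocol with $qM$ agents and $n$ calls per agent. The protocol may know $w^\star$. Suppose one of the following holds.*

*(a) $D=1$ and $T\le B/k^2$.*

*(b) $D=R$ and $n\le\max\{\sqrt{B/k^3},\ B/(11k^3m_0)\}$.*

*(c) $D=1$, the inequality in (b) holds, and each agent makes calls only at entrance states and at states it sampled itself.*

*Then there are $\mu_0,\mu_1$ satisfying (10), independent of $w^\star$ and of the protocol, with the following property. The output laws for $\theta=0$ and $\theta=1$, averaged over names and patterns, are within $6/k^2$ in total variation.*

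*Proof.* We may assume that agents broadcast all their observations after each round. There are at most $T$ calls in total.

**Step 1: names cannot be guessed.** A name at a given level is *known* to an agent if an entering step returned it to that agent, or to any agent in an earlier round. Modify the simulator to answer $s_0$ whenever an agent uses a name not known to it.

In the modified execution, an agent's view depends on the naming only through its known names. Given that view, the names of the other nodes form a uniform subset of the remaining names. A guess therefore names a node with probability at most $2L/L'$. The original and modified executions agree unless some guess does so. This has probability at most $2TL/L'=k^{-2}$.

**Step 2: nodes do not repeat.** Modify the simulator again, so that entering steps draw nodes without replacement. This changes the execution with probability at most $T^2/L=k^{-2}$.

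Call the result the *ideal experiment*. In it, entering a level $j\ge1$ with bit $\sigma$ creates a new node. The name of this node is uniform among unused names, and its pattern is a fresh draw from $\mu_\sigma$. The bit $\sigma$ has no other effect. During the round in which a node is created, only its creator can read its pattern.

Steps 1 and 2 contribute $2/k^2$ for each value of $\theta$. It remains to show that the two ideal experiments are within $2/k^2$.

**Step 3: case (a).** Let $\mu_0$ be the point mass at $\mathbf 0$, and let $\mu_1$ be uniform on vectors with a single one. The execution with $\theta=1$ follows the execution with $\theta=0$ until a one is read. The latter reads at most $T$ entries, independently of where the ones are. The distance is thus at most $T/B\le k^{-2}$.

**Step 4: patterns for cases (b) and (c).** Apply Lemma 4 with $c=k^3$. If $n\le\sqrt{B/k^3}$, take $m=n$. Otherwise take $m=m_0$, which is allowed because $m_0\le B/(11k^3n)<\sqrt{B/k^3}$.

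Let $\Delta$ be the largest total variation distance between outputs under $\mu_0$ and $\mu_1$ for algorithms reading at most $n$ entries. Then $\Delta=0$ in the first case and $\Delta\le2^{-m_0}$ in the second. Since $D\le k$ and $n\le A^k$,
$$DT\Delta\le k^{-2}.$$

**Step 5: eliminating levels in case (b).** Call a node *late* if it has level $j$ and is created in a round $\rho$ with $\rho+j>R$. Let $\mathsf E_j$ be the ideal experiment, changed so that late nodes of level at most $j$ draw their patterns from $\mu_0$ regardless of their bits.

Then $\mathsf E_0$ is the ideal experiment. Every node of level $R$ is late, so $\mathsf E_R$ does not depend on $\theta$.

Number the $T$ calls by agent and by position in that agent's sequence. Pass from $\mathsf E_{j-1}$ to $\mathsf E_j$ by changing the rule for one call at a time. Two consecutive experiments differ only if this call creates a late node of level $j$ with bit $1$. In that event they differ only in the law of its pattern $z$.

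Suppose this node is created in round $\rho$. Its creator reads at most $n$ entries of $z$ in that round. We check that no entry of $z$ is needed afterwards.

- If $j=1$, then $\rho=R$, and there is no later round.
- If $j\ge2$, any child created in a round $\rho'>\rho$ satisfies $\rho'+(j-1)>R$. The child is late, so both experiments ignore its bit.

The entire experiment is therefore a randomized algorithm that reads at most $n$ entries of $z$. Consecutive experiments are within $\Delta$, and so $\mathsf E_0$ and $\mathsf E_R$ are within $RT\Delta\le k^{-2}$. Applying this for both values of $\theta$ proves (b).

**Step 6: case (c).** Here each pattern is read only by its creator, at most $n$ times over all rounds. Replace the patterns by draws from $\mu_0$, one call at a time. This changes the output law by at most $T\Delta\le k^{-2}$ and removes all dependence on $\theta$. ∎

### D.3 Completing the proofs

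We first show that both tasks are impossible in each case of Lemma 5.

**Value estimation.** Consider the event $\widehat J\ge J_1-\varepsilon$ for a successful protocol. It has probability at least $2/3$ when $\theta=1$. When $\theta=0$, Markov's inequality gives $J^\star\le70\Lambda/k^2$ with probability at least $9/10$. By (11), the event then has probability at most $1/3+1/10$. This contradicts Lemma 5 for large $k$.

**Policy learning.** Draw $w^\star$ uniformly. For a fixed instance, let $\pi_t(a\mid s)$ be the output law of the protocol on input $(t,s)$, and put
$$p_t=\prod_{i=0}^{q-1}\pi_{t+i}\big(w^\star_{i+1}\mid w^\star_1\cdots w^\star_i\big).$$
This is the probability that an excursion starting at time $t$ plays $w^\star$.

It is also the probability that $q$ independent runs on the displayed inputs all return the displayed actions. Executed in parallel, these runs form one $R$-round protocol with $qM$ agents that knows $w^\star$. When $\theta=0$, the instance is independent of $w^\star$, so $\mathbb Ep_t=A^{-q}\le k^{-2}$. Lemma 5 then gives $\mathbb Ep_t\le7/k^2$ when $\theta=1$.

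At most one excursion starts at each time, and one starting at time $t$ reaches $g$ with probability at most $p_t+\phi$. By Fatou's lemma, for $\theta=1$,
$$\mathbb EJ^\pi\le\Lambda\Big(\mathbb E\phi+\liminf_{t\to\infty}\frac1t\sum_{i<t}\mathbb Ep_i\Big)\le\frac{14\Lambda}{k^2}.$$
By (11), some instance has $J^\star-J^\pi>\varepsilon$.

**The resulting bounds.** A successful protocol must violate (a), which gives $n\ge A^k/(Ck^3M)$.

If $\lfloor k/R\rfloor\ge q$, it must also violate (b). Since $B\ge A^{k/R}/(2A)$, this gives
$$n\ge\max\Big\{\frac{A^{k/(2R)}}{Ck^{3/2}},\ \frac{A^{k/R}}{Ck^4\log2M}\Big\}.$$
If $\lfloor k/R\rfloor<q$, then $A^{k/R}\le Ak^2$, and the last two terms of $\underline n(k)$ are below $1$. Thus $n\ge\underline n(k)$ in all cases. Case (c) gives the final assertion of Theorem 3 in the same way. ∎

## E Analysis for uniformly mixing MDPs (Theorem 4)

Write $t=t_{\mathsf{mix}}$.

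**Step 1: the residual controls the error.** The following is a form of the bound of Zurek and Chen (2026). Given $v$, let $u=v-h^\star$. Mixing the greedy actions for $v$ and $h^\star$ at each state gives a stationary policy $\pi$ with $\mathcal Tv-\mathcal Th^\star=P_\pi u$. Then $P_\pi u-u=\mathcal Tv-v-J^\star$. Mixing gives $\|P_\pi^tu\|_{\mathsf{sp}}\le\|u\|_{\mathsf{sp}}/2$, so telescoping over $t$ steps yields
$$\|v-h^\star\|_{\mathsf{sp}}\le2t\,\|\mathcal Tv-v\|_{\mathsf{sp}}. \tag{12}$$
Taking $v=0$ shows $\|h^\star\|_{\mathsf{sp}}\le2t$.

**Step 2: halving the error.** Let $E=\|v-h^\star\|_{\mathsf{sp}}$, $\gamma=1-1/(16t)$ and $\Phi(w)=(1-\gamma)v+\gamma\mathcal Tw$. The map $\Phi$ is a $\gamma$-contraction in both the sup norm and the span. Its fixed point $\bar w$ satisfies $\|\bar w-h^\star\|_{\mathsf{sp}}\le E$.

The residual $\mathcal T\bar w-\bar w=(1-\gamma)(\mathcal T\bar w-v)$ has span at most $2(1-\gamma)E$. By (12), $\|\bar w-h^\star\|_{\mathsf{sp}}\le E/4$. Also $\|\Phi^{48t}v-\bar w\|_{\mathsf{sp}}\le2e^{-3}E\le E/4$. Replacing $v$ by $\Phi^{48t}v$ therefore halves the error.

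Start from $v=0$ and repeat this $\lceil\log_2(4/\varepsilon)\rceil$ times. The final $v$ satisfies
$$\big|(\mathcal T^tv-v)(s_0)-tJ^\star\big|\le\|v-h^\star\|_{\mathsf{sp}}\le t\varepsilon/2.$$

**Step 3: simulation.** List all iterates, including the last $t$ applications of $\mathcal T$, as $u_0=0,u_1,\dots,u_k$, where $k\le Ct\log(1/\varepsilon)$. Each $u_i$ is a known convex combination of $0$ and the functions $\mathcal Tu_{i'}$ with $i'<i$.

Define an auxiliary MDP on pairs $(s,i)$. Action $a$ earns $r(s,a)$ and draws $s'\sim P(\cdot\mid s,a)$. The process then moves to $(s',i')$, or to an absorbing state with zero reward, according to the weights of $u_i$. By induction, the optimal total reward from $(s,i)$ is $\mathcal Tu_i(s)$.

After adding an initial step that draws the index, both $v(s_0)$ and $\mathcal T^tv(s_0)$ are optimal values with horizon $k+1$. Each auxiliary call uses at most one original call.

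Estimate both values by Theorem 1 with $b=16$ and $\xi=\varepsilon/12$. The total size is $e^{O(k)}$. With probability at least $2/3$, the two errors sum to at most $\varepsilon/2$. In that event the difference of the estimates, divided by $t$, is within $\varepsilon$ of $J^\star$. Lemma 1 completes the proof. ∎
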